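# Error bounds for the law of analog-to-target distances on strange attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Platzer et al. (2021) proposed a two-parameter law for the distances from a target state to its $K$ best analogs in a catalog of size $L$. The law treats the measure of a ball as a power of its radius. This is false on attractors of non-integer dimension, and yet the law fits data. We bound its error. Catalogs are drawn independently from the invariant measure, distances are Euclidean, the two parameters may depend on the target and on $L$, and the error is averaged over $\log L$ in the limit of large catalogs.

For every Sinai–Ruelle–Bowen measure of a $C^2$ diffeomorphism with $m\ge2$ unstable directions and dimension $D$, the total variation error at almost every target is at most $7\sqrt K\,(1/m-1/D)$. A second bound concerns ergodic measures of $C^1$ maps that satisfy the Kaplan–Yorke formula, with $D\ge2$ and distinct Lyapunov exponents of ranks $\lfloor D\rfloor$ and $\lfloor D\rfloor+1$. Their Kolmogorov error, averaged also over targets, is at most $7\sqrt K/\lfloor D\rfloor^2$.

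The law therefore holds for $K\ll m^2$ in the first case and for $K\ll D^4$ in the second. Hyperbolic solenoids show that neither range can be enlarged. In Kolmogorov distance, the bounds extend to trajectories whose visits to small balls are asymptotically Poisson.

## 1. Introduction

Lorenz (1969) searched five years of weather maps for similar states, or analogs, and found only poor ones. Van den Dool (1994) traced this to the dimension of the atmosphere, and Nicolis (1998) showed that the difficulty varies widely between targets. Platzer et al. (2021, hereafter P21) asked for the whole distribution of the distances $r_1\le\dots\le r_K$ from a target $z$ to its $K$ best analogs in a catalog of size $L$. Their answer can be written

$$r_k=\rho\,(\Gamma_k/L)^{1/d},\qquad k=1,\dots,K. \tag{1}$$

Here $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process, $d$ is a local dimension and $\rho$ is a length. The same law underlies the local dimensions that are widely used as atmospheric indicators (Faranda et al. 2017).

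The derivation has two steps. The first is a Poisson law for visits to small balls, which is a theorem for many chaotic systems. The second replaces the invariant measure of a ball by a power of its radius. P21 point out that this step lacks a theoretical basis. Indeed, by the theorem of Marstrand (1964), the measure of a ball cannot be asymptotic to $(r/\rho)^d$ on a set of targets of positive measure unless $d$ is an integer. Del Amo et al. (2024) give standard attractors on which even regular variation fails. Nevertheless, P21 find good agreement with Eq. (1), both for the Lorenz system and for wind fields of dimension about 13.

We show that the error of Eq. (1), although it need not vanish as $L\to\infty$, obeys a universal bound. For independently drawn catalogs, with $d$ and $\rho$ depending on $z$ and $L$, its average over $\log L$ is at most

$$7\sqrt K\left(\frac1m-\frac1D\right), \tag{2}$$

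where $D$ is the dimension and $m\ge2$. There are two versions.

- In Theorem 1 the measure is a Sinai–Ruelle–Bowen (SRB) measure of a $C^2$ system, and $m$ counts its unstable directions. The bound holds in total variation at almost every target.
- In Theorem 2 the measure satisfies the Kaplan–Yorke formula, with a gap in the Lyapunov spectrum at rank $m$. One can then usually take $m=\lfloor D\rfloor$, so that (2) is at most of order $\sqrt K/D^2$. This bound holds in Kolmogorov distance, on average over targets.

Section 2 derives these results. Section 3 relates them to earlier work and to the practice of analogs. Section 4 shows that (2) is sharp up to a numerical factor, and that a large dimension alone does not imply Eq. (1).

## 2. Theory

### a. Analogs and measures of error

Let $\mu$ be a probability measure on $\mathbb R^n$. Write $F_z(r)=\mu(B_{z,r})$, where $B_{z,r}$ is the closed Euclidean ball. The catalog consists of $\lceil L\rceil$ independent draws from $\mu$. This is the limit of the procedure that P21 use for the Lorenz system, where the catalog is subsampled from a much longer trajectory.

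Let $P_{z,L}$ be the law of $(r_1,\dots,r_K)$, and let $Q_{L,d,\rho}$ be the law in Eq. (1). We use the total variation distance TV and the smaller Kolmogorov distance Kol, which is the uniform distance between joint distribution functions. Both are unchanged by an increasing change of the variable $r$. They are therefore not made small by the mere concentration of distances in high dimension. Set

$$e_K(z,L)=\inf_{d,\rho>0}\mathrm{Kol}(P_{z,L},Q_{L,d,\rho}),\qquad 
\operatorname{Av}a(L)=\limsup_{T\to\infty}\frac1T\int_0^T a(Ke^s)\,ds .$$

For a nondecreasing function $G$, let $\Pi_G$ be the law of the first $K$ points of a Poisson process with mean function $G$:

$$\Pi_G(r_k\le t_k\text{ for all }k)=\mathbb P(\Gamma_k\le G(t_k)\text{ for all }k).$$

The quantile transform and the convergence of uniform order statistics give, uniformly in $z$,

$$\mathrm{Kol}(P_{z,L},\Pi_{LF_z})\to0 . \tag{3}$$

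Now suppose that the catalog is a stationary trajectory and that $(LF_z(r_k))_{k\le K}$ converges in law to $(\Gamma_k)_{k\le K}$. This is the Poisson step of P21; see Haydn and Vaienti (2020) and Pène and Saussol (2020) for results of this type. The events $\{r_k\le t\}$ and $\{F_z(r_k)\le F_z(t)\}$ agree almost surely, so Eq. (3) holds at $z$. If the assumption holds at almost every target, all our bounds carry over to trajectories in Kolmogorov distance.

### b. Measures that are smooth in $m$ directions

Let $U$ be uniform on the closed unit ball of $\mathbb R^m$. Let $\phi$ be an independent random immersion of that ball into $\mathbb R^n$, with Lipschitz derivative. We say that $\mu$ is *smooth in $m$ directions* if it is absolutely continuous with respect to the law of some such $\phi(U)$. The images of different $\phi$ may intersect. There are three main cases.

- An SRB measure of a $C^2$ diffeomorphism has, by definition, absolutely continuous conditional measures on unstable manifolds (Ledrappier and Young 1985). Local unstable manifolds form a measurable family of discs with Lipschitz derivative (Ruelle 1979). With $u$ positive exponents, the measure is thus smooth in $u$ directions.
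- For an SRB measure of a $C^2$ flow, moving these discs along the flow gives $u+1$ directions.
- Let $\pi$ be a $C^2$ feature map, such as a truncation to empirical orthogonal functions. If its derivative has rank at least $m$ on the unstable space almost everywhere, then $\pi_*\mu$ is smooth in $m$ directions. To see this, slice each disc locally along $m$ coordinates on which $\pi\circ\phi$ is an immersion, and use Fubini's theorem.

An $m$-plane at distance $\sqrt a$ from $z$ meets $B_{z,r}$ in a disc of volume proportional to $(r^2-a)_+^{m/2}$. This leads to the functions

$$\Lambda(r)=\int_{[0,\infty)}(r^2-a)_+^{m/2}\,\nu(da), \tag{4}$$

with $\nu$ a locally finite measure. We call $\Lambda$ an *$m$-profile* if $\Lambda(r)>0$ for all $r>0$.

**Lemma 1.** *Let $\mu$ be smooth in $m\ge2$ directions. For $\mu$-almost every $z$ there is an $m$-profile $\Lambda$ such that*
$$|dF_z-d\Lambda|([0,r])=o(\Lambda(r))\qquad(r\to0).$$

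The proof is in appendix A. The lemma implies

$$\mathrm{TV}(P_{z,L},\Pi_{L\Lambda})\to0 . \tag{5}$$

Indeed, fix $H$ and choose $r$ with $L\Lambda(r)=H$. On $[0,r]$, the process of catalog distances is within $o(1)$ in total variation of the Poisson process with intensity $L\,dF_z$. By Lemma 1 it is also within $o(1)$ of the one with intensity $L\,d\Lambda$. The latter has at least $K$ points with probability tending to one as $H\to\infty$.

### c. Slow variation of the local dimension

An $m$-profile is a homeomorphism of $[0,\infty)$. Define

$$R(\tau)=\log\Lambda^{-1}(e^\tau),\qquad d(\tau)=\frac1{R'(\tau)},\qquad \log\rho(\tau)=R(\tau)-\frac{\tau}{d(\tau)}, \tag{6}$$

where $R'$ is the right derivative. Then $(r/\rho)^d$ is the power law tangent to $\Lambda$ at the radius of mass $e^\tau$.

**Lemma 2.** *For an $m$-profile with $m\ge2$, the function $R$ is locally Lipschitz and $m\le d<\infty$. The functions*
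$$B(\tau)=2\left(\frac\tau m-R(\tau)\right)\qquad\text{and}\qquad B+\log d$$
*are nondecreasing. The total variation of $\log d$ on $[\tau_0,\tau_1]$ satisfies*

$$V[\tau_0,\tau_1]\le 2\big(B(\tau_1)-B(\tau_0)\big)+\log\frac{d(\tau_1)}m . \tag{7}$$

*Proof.* The function $s\mapsto\Lambda(\sqrt s)^{2/m}$ is the $L^{m/2}(\nu)$ norm of $(s-a)_+$. It is convex by Minkowski's inequality. Its inverse $S$ is therefore concave and increasing, with $S(0)=0$.

With $w=e^{2\tau/m}$ we have $e^{2R(\tau)}=S(w)$. Hence
$$d=\frac{m\,S(w)}{w\,S'(w)}\ge m,\qquad B+\log d=\log m-\log S'(w).$$
The first relation shows that $B$ is nondecreasing. The second shows that $B+\log d$ is nondecreasing. Writing $\log d$ as their difference and using $d(\tau_0)\ge m$ gives Eq. (7). ∎

As the ball grows, the local dimension may rise abruptly, but it can only fall slowly. Over a long range of scales, the slow falls limit the total size of the rises.

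### d. Full distribution of the $K$ best distances

Put $\tau=\log(K/L)$ and $Y_k=\log(\Gamma_k/K)$. Under $\Pi_{L\Lambda}$ we have $\log r_k=R(\tau+Y_k)$. Replacing $R$ by its tangent line at $\tau+\theta$ gives the law $Q_{L,d(\tau+\theta),\rho(\tau+\theta)}$. Let $E_\theta(\tau)$ be the total variation distance between these two laws, and set
$$c_\theta=7+3|\theta|+\theta^2 .$$

**Lemma 3.** *For every $m$-profile with $m\ge2$ and all $\tau_0<\tau_1$,*
$$\int_{\tau_0}^{\tau_1}E_\theta(\tau)\,d\tau\le\frac{c_\theta\sqrt K}{4}\,V[\tau_0,\tau_1]+C_{K,\theta},$$
*where $C_{K,\theta}$ depends only on $K$ and $\theta$.*

*Proof.* Replace $R$ outside $[\tau_0,\tau_1]$ by its tangent lines at the endpoints. This changes the integral by at most $\mathbb E|Y_1|+\mathbb E|Y_K|+|\theta|$. We may therefore assume that the variation measure $V$ of $\log d$ has total mass $V[\tau_0,\tau_1]$.

*The cost of one change of slope.* Fix $b\in\mathbb R$. Let $\kappa_s(x)=b+e^s(x-b)$ on one side of $b$, and $\kappa_s(x)=x$ on the other. These maps form a one-parameter group. Its generator $v$ equals $x-b$ on the chosen side and $0$ on the other.

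The vector $Y=(Y_k)_{k\le K}$ has density proportional to $\exp(\sum_kx_k-Ke^{x_K})$ on $\{x_1<\dots<x_K\}$. Differentiating the transported density in $s$ and using the group property gives
$$\mathrm{TV}(\kappa_sY,Y)\le\frac{|s|}2\,\mathbb E|Z|,\qquad Z=\sum_{k\le K}(v+v')(Y_k)-Ke^{Y_K}v(Y_K).$$
The $Y_k$ are the points of a Poisson process with intensity $Ke^x\,dx$. The variable $Z$ is the compensated integral of $v+v'$, stopped at $Y_K$. Therefore
$$\mathbb EZ^2=K\int(v+v')^2\,e^x\,\mathbb P(Y_K\ge x)\,dx .$$
We need three estimates.

- If the left side moves, then $\mathbb EZ^2\le K\int_{-\infty}^b(1+x-b)^2e^x\,dx=Ke^b$.
- If the right side moves, then $(1+x-b)^2\le e^{2(x-b)}$ gives $\mathbb EZ^2\le\frac13Ke^{-2b}\,\mathbb Ee^{3Y_K}\le2Ke^{-2b}$.
- In either case, $\mathbb EZ^2\le K\,\mathbb E\big[e^{Y_K}(1+(Y_K-b)^2)\big]\le K(\sqrt2+|b|)^2$. The last step uses Minkowski's inequality, $\mathbb Ee^{Y_K}=1$ and $\mathbb E[e^{Y_K}Y_K^2]\le1/K$. The latter follows from $y\log^2y\le(y-1)^2$.

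Define the upper semicontinuous weight
$$w(b)=\begin{cases}e^{b/2},& b<\min(0,\theta),\\ \sqrt2\,e^{-b},& b>\max(0,\theta),\\ \sqrt2+|b|,&\text{otherwise.}\end{cases}$$
It satisfies $\int w\le2+\sqrt2+\sqrt2|\theta|+\theta^2/2\le c_\theta/2$.

*Summing the costs.* Let $\psi(x)=R(\tau+x)$. Suppose first that $\psi$ is piecewise linear with finitely many corners. If its leftmost corner is at $b\le\theta$, write $\psi=\psi_1\circ\kappa_s$, where $\kappa_s$ moves the left side and $\psi_1$ has no corner at $b$. Then $|s|$ is the size of the jump of $\log\psi'$ at $b$, and
$$\mathrm{TV}(\psi Y,\psi_1Y)=\mathrm{TV}(\kappa_sY,Y).$$
Remove in this way all corners $b\le\theta$, starting from the left. Then remove all corners $b>\theta$, starting from the right. What remains is the tangent line at $\theta$. The triangle inequality gives

$$E_\theta(\tau)\le\frac{\sqrt K}2\int w(\sigma-\tau)\,V(d\sigma). \tag{8}$$

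For general $\psi$, take a fine grid containing $\theta$. On each grid interval replace $\psi'$ by its value at the left endpoint, keeping $\psi(\theta)$ fixed. Each resulting jump is at most the variation over the preceding interval. Total variation distance is lower semicontinuous under convergence in law, so Eq. (8) persists as the mesh tends to zero. Integrating Eq. (8) over $\tau$ proves the lemma. ∎

This gives our first main result.

**Theorem 1.** *Let $\mu$ be smooth in $m\ge2$ directions. For $\mu$-almost every $z$, let $d$ and $\rho$ be given by Lemma 1 and Eq. (6), and put*
$$D=\limsup_{r\to0}\frac{\log F_z(r)}{\log r},\qquad \varepsilon=\frac1m-\frac1D .$$
*Then $d\ge m$. For all $K\ge1$ and $\theta\in\mathbb R$, with $\tau=\log(K/L)$,*

$$\operatorname{Av}\ \mathrm{TV}\big(P_{z,L},\,Q_{L,d(\tau+\theta),\rho(\tau+\theta)}\big)\le(7+3|\theta|+\theta^2)\sqrt K\,\varepsilon, \tag{9}$$

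$$\operatorname{Av}\ \left|\log\frac{d(\tau+\theta)}{d(\tau)}\right|\le4|\theta|\,\varepsilon . \tag{10}$$

*If the upper limit defining $D$ is a limit, the average of $1/d(\tau)$ over $\log L$ converges to $1/D$.*

*Proof.* Lemma 1 gives $F_z\sim\Lambda$, so $\limsup_{T\to\infty} R(-T)/T=-1/D$. By Eq. (7),
$$\limsup_{T\to\infty}\frac{V[-T,0]}T\le4\varepsilon .$$
Equation (9) now follows from Lemma 3 and Eq. (5). Equation (10) follows from Fubini's theorem. The last claim follows from $\int_{-T}^0d(\tau)^{-1}d\tau=R(0)-R(-T)$. ∎

The case $\theta=0$ is the bound (2). It involves neither the ambient dimension, nor the size of the exponents, nor the curvature of the unstable manifolds.

### e. Attractors that satisfy the Kaplan–Yorke formula

A dissipative system may have far fewer unstable directions than dimensions. We now show that weakly contracting directions can play the same role.

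Let $f$ be a $C^1$ map of a $C^1$ submanifold of $\mathbb R^n$, which may be an open set. Let $\mu$ be ergodic with compact support, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its Lyapunov exponents. Assume that, for some $m\ge2$,

$$-\infty<\lambda_{m+1}<\min(0,\lambda_m),\qquad \lim_{r\to0}\frac{\log F_z(r)}{\log r}=D=m+\frac{\lambda_1+\dots+\lambda_m}{|\lambda_{m+1}|}\quad\mu\text{-a.e.} \tag{11}$$

With $m=\lfloor D\rfloor$, the second condition is the Kaplan–Yorke formula. Frederickson et al. (1983) conjectured it for typical attractors.

Call a scale $r$ *$\alpha$-flat* if there are random points $X$ and $X'$ such that:

- $X$ has law $\mu$;
- the law of $X'$ is a mixture of uniform distributions on $m$-dimensional cubes of side at least $r/\alpha$;
- $\mathbb P(|X-X'|>\alpha r)\le\alpha$.

**Lemma 4.** *Under Eq. (11), for every $\alpha>0$, the proportion of $t\in[0,T]$ for which $e^{-t}$ is $\alpha$-flat tends to one as $T\to\infty$.*

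The proof is in appendix B. The lemma leads to our second main result.

**Theorem 2.** *Under Eq. (11), for every $K\ge1$,*
$$\operatorname{Av}\int e_K(z,L)\,\mu(dz)\le7\sqrt K\left(\frac1m-\frac1D\right).$$
*If Eq. (11) holds with $m=\lfloor D\rfloor$, the right side is less than $7\sqrt K/\lfloor D\rfloor^2$.*

*Proof.* For every finite measure $\beta$ and every $A\ge1$,

$$\int\frac{\beta(B_{z,Ar})}{F_z(r)}\,\mu(dz)\le C_nA^n\,\beta(\mathbb R^n). \tag{12}$$

To see this, exchange the integrals and cover each ball of radius $Ar$ by $C_nA^n$ sets of diameter $r$. The integral of $1/F_z(r)$ over each such set is at most one.

Draw $z$ from $\mu$ and, independently, $t$ uniformly from $[0,T]$. Put
$$G(u)=F_z(ue^{-t})/F_z(e^{-t}).$$
By Eq. (12), both $\mathbb EG(A)$ and $\mathbb E[1/G(1/A)]$ are at most $C_nA^n$. The laws of $G$ are thus tight in the space of positive nondecreasing functions on $(0,\infty)$, with convergence at continuity points. Each $\log G(A)$ is also uniformly integrable.

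Equation (12) further gives $\int F_z(r)^{-1}\mu(dz)\le Cr^{-n}$. Hence $-t^{-1}\log F_z(e^{-t})\to D$ in $L^1(\mu)$. By telescoping, any limit in law $G_\infty$ as $T\to\infty$ satisfies

$$\mathbb E\log G_\infty(e^S)=SD\qquad(S\ge0). \tag{13}$$

*Every limit is an $m$-profile.* Let $r$ be $\alpha$-flat. Let $\beta$ be the sum of three measures: the laws of $X$ and of $X'$ restricted to the event $|X-X'|>\alpha r$, and the law of $X'$ restricted to the event that $X'$ lies within $2Ar$ of the boundary of its cube. The mass of $\beta$ is at most $(2+4mA)\alpha$.

Consider the cubes that meet $B_{z,Ar}$ at a point farther than $2Ar$ from their boundary. Each of them cuts every ball $B_{z,ur}$, $u\le A$, in a full disc or not at all. Their total contribution is therefore a function $\Lambda(u)$ of the form (4). For $\alpha\le u\le A-\alpha$,
$$\Lambda(u-\alpha)-\beta(B_{z,Ar})\le F_z(ur)\le\Lambda(u+\alpha)+\beta(B_{z,Ar}).$$

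Divide by $F_z(r)$. Using Lemma 4, let $\alpha\to0$ slowly with $T$, and let $A\to\infty$ more slowly still. By Eq. (12), the error terms tend to zero in probability. By Skorokhod's representation, $G_\infty$ is then almost surely a limit of functions of the form (4). The corresponding measures $\nu$ are locally bounded, because $\Lambda(2u)\ge u^m\nu([0,u^2])$. Passing to a vague limit shows that $G_\infty$ is an $m$-profile.

*The error over a window of scales.* Fix $S\ge1$ and define
$$e(G,\tau)=\inf_{d,\rho}\mathrm{Kol}\big(\Pi_{Ke^{-\tau}G},\,Q_{1,d,\rho}\big),\qquad \Phi(G)=\int_0^{\log G(e^S)}e(G,\tau)\,d\tau .$$
Monotone functions that converge to a homeomorphism of $[0,\infty]$ do so uniformly in the compactified metric. Hence $\Phi$ is continuous at every $m$-profile. Since $\Phi(G)\le\log G(e^S)$, we have $\mathbb E\Phi(G)\to\mathbb E\Phi(G_\infty)$ along any convergent subsequence.

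Let $W=\log\big(G_\infty(e^S)/G_\infty(e^{S-1})\big)$, so that $\mathbb EW=D$. For the profile $G_\infty$, the function $R$ increases by one over the last $W$ units of the integration range. So $d(\tau_1)\le W$ at some point $\tau_1$ of that part. Apply Lemmas 2 and 3 on $[0,\tau_1]$, and bound $e$ by one on the rest. Since $B$ is nondecreasing,
$$\Phi(G_\infty)\le7\sqrt K\left(\frac{\log G_\infty(e^S)}m-S+\frac14\log\frac Wm\right)+W+C_{K,0}.$$
By Eq. (13),

$$\limsup_{T\to\infty}\mathbb E\Phi(G)\le7\sqrt K\,SD\left(\frac1m-\frac1D\right)+C, \tag{14}$$

with $C$ independent of $S$.

*From scales to catalog sizes.* We have
$$\Phi(G)=\int_{\log F_z(e^{-t})}^{\log F_z(e^{S-t})}e(F_z,\tau)\,d\tau .$$
Each $\tau$ between $\log F_z(e^{S-T})$ and $\log F_z(1)$ lies in this range for a set of $t\in[0,T]$ of length $S$. Using $e\le1$ and the $L^1$ convergence above, we get
$$\mathbb E\Phi(G)\ge\frac ST\int\!\!\int_{-DT}^0e(F_z,\tau)\,d\tau\,\mu(dz)-o(1).$$
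By Eq. (3), the upper limit of the right side is $SD\operatorname{Av}\int e_K\,d\mu$. Compare with Eq. (14), divide by $SD$, and let $S\to\infty$. ∎

## 3. Consequences for the use of analogs

### a. Comparison with previous studies

Lucarini et al. (2014) postulated that $F_z(r)$ is a power of $r$ times a slowly varying function. Classical error bounds for extreme order statistics require stronger conditions of the same kind (Reiss 1989). Exact nearest-neighbour limits are known for densities on manifolds (Penrose and Yukich 2013). Gao et al. (2026) give tail and moment bounds for $r_k$ under dependent sampling, which concern its size and not the shape of its law.

On fractal sets, persistent oscillations were noted by Badii and Politi (1984) and Theiler (1988). Del Amo et al. (2024) showed that they make local dimension estimates depend on resolution. Theorems 1 and 2 allow these oscillations and bound their effect. To our knowledge, no earlier bound on the error of Eq. (1) covers general strange attractors.

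Several ingredients are known. The functions (4) are, up to a change of variable, the multiply monotone functions of Williamson (1956). Appendix B starts from the covering argument that bounds dimension by Lyapunov exponents (Ledrappier 1981). It then uses the principle that nearly maximal entropy forces nearly uniform components (Hochman 2014). Averaging over magnifications follows the theory of sceneries (Hochman 2010).

### b. Searching for analogs

A total variation bound passes to every statistic of $(r_1,\dots,r_K)$, including the weighted sums $\sum_k\omega_kr_k^p$ raised by P21. It also applies to the usual local dimension estimate
$$\hat d=(K-1)\Big/\sum_{k<K}\log(r_K/r_k),\qquad K\ge2 .$$
Under Theorem 1, $\hat d$ has the law of $d(\tau)(K-1)/\Gamma_{K-1}$, up to an average error $7\sqrt K\varepsilon$.

Theorem 1 also describes the quantity being estimated. It is at least $m$, and its harmonic mean over $\log L$ is the pointwise dimension when that exists. By Eq. (10), a tenfold change in $L$ changes $\log d$ by less than $10/m$ on average. A local dimension can thus be reproducible across catalog sizes even when it has no limit.

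Finally, Eq. (9) controls extrapolation. Parameters attached to one catalog size remain valid, on average, for a catalog $e^{|\theta|}$ times larger or smaller, provided $(1+\theta^2)\sqrt K\varepsilon\ll1$.

## 4. Examples

### a. Three-variable Lorenz system

The classical Lorenz flow has an SRB measure (Tucker 2002), so Theorem 1 applies with $m=2$. The numerical value $D\approx2.06$ gives $\varepsilon\approx0.015$ and an error bound of about $0.1\sqrt K$. For a system of dimension near 13 that satisfies Eq. (11) with $m=\lfloor D\rfloor$, Theorem 2 gives less than $0.05\sqrt K$.

### b. Solenoids: the bounds are sharp

Lower bounds rest on the following observation.

**Lemma 5.** *Suppose that $G$ takes values $y_1,y_2,y_3\in[K/C,K]$ at three radii in geometric progression. Then the Kolmogorov distance from $\Pi_G$ to any law of the form (1) is at least*
$$c\,\min\Big\{1,\ \sqrt K\,\Big|\log\frac{y_2^2}{y_1y_3}\Big|\Big\},$$
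*where $c>0$ depends only on $C$.*

*Proof.* The values $y_i'$ of a power law at these radii satisfy $y_2'^2=y_1'y_3'$. For some $i$, therefore, $|\log(y_i'/y_i)|$ is at least a quarter of $|\log(y_2^2/y_1y_3)|$. Take $k=\lceil y_i\rceil\le K$. By Stirling's formula, the density of $\log\Gamma_k$ is at least $c\sqrt K$ within distance $K^{-1/2}$ of $\log y_i$. Now compare $\mathbb P(\Gamma_k\le y_i)$ with $\mathbb P(\Gamma_k\le y_i')$. ∎

Let $\mathbb T$ be the unit circle in $\mathbb C$, and let $0<\lambda\le1/4$. On $\mathbb T^q\times\{y\in\mathbb C:|y|<2\}$, consider the solenoid map
$$(\vartheta_1,\dots,\vartheta_q,y)\mapsto(\vartheta_2,\dots,\vartheta_q,\ 2\vartheta_1,\ \lambda y+e^{i\vartheta_1}).$$
Take a product of $\ell$ such maps whose values of $q$ sum to $m$. This is a uniformly hyperbolic attractor with $m$ unstable directions. Its positive exponents sum to $\ell\log2$, and all its other exponents equal $\log\lambda$. Under its SRB measure the angles are uniform, and their successive preimages are chosen by fair coins.

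**Theorem 3.** *There are numerical constants $c,\lambda_0>0$ with the following property. For $m\ge2$, $1\le\ell\le m$ and $\lambda\le\lambda_0$, this measure satisfies the hypotheses of Theorems 1 and 2, with*
$$D=m+\frac{\ell\log2}{\log(1/\lambda)} .$$
*For almost every $z$ and every $K\le m^4/\ell^2$,*
$$\operatorname{Av}e_K(z,L)\ge c\,\sqrt K\left(\frac1m-\frac1D\right).$$
*This holds with a lower limit in the definition of* Av, *and hence also after averaging over $z$.*

*Proof.* All constants $c,C$ below are numerical.

*The profile.* Over a small ball of $\mathbb T^m$ centred at the angles of $z$, the unstable leaves are 2-Lipschitz graphs indexed by the coin sequences. Let $N_i\ge0$ be the first index at which a random leaf disagrees with the leaf of $z$ in the $i$th factor. The $N_i$ are independent, and $\mathbb P(N_i\ge j)=2^{-j}$.

In the $i$th factor, the vertical distance from the leaf to $z$ lies between $\lambda^{N_i}$ and $3\lambda^{N_i}$. The squared distance $a$ from $z$ to the leaf therefore satisfies
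$$c\sum_i\lambda^{2N_i}\le a\le C\sum_i\lambda^{2N_i}.$$
As $a\to0$, the leaves converge in $C^1$ to the leaf of $z$. The computation in appendix A then gives $F_z\sim\Lambda$, where $\Lambda(r)$ is a constant multiple of $\mathbb E(r^2-a)_+^{m/2}$.

Write $r=\sqrt m\,e^x$ and $g(x)=\log\mathbb E(1-a/r^2)_+^{m/2}$. Keeping only the event that all $N_i\ge j$ gives
$$g(x)\ge-j\ell\log2-C\ell\lambda^{2j}e^{-2x}\qquad\text{if }C\lambda^{2j}e^{-2x}\le\tfrac12 .$$
The inequality $(1-s)_+\le e^{-s}$ and independence give
$$g(x)\le-j\ell\log2+\ell\sum_{i\ge1}2^i\exp\big(-c\lambda^{2(j-i)}e^{-2x}\big).$$
So there is a numerical $J\ge1$ such that

$$|g(x)+j\ell\log2|\le\frac{\ell}{100}\qquad\text{for } j\log\lambda+J\le x\le(j-1)\log\lambda-J . \tag{15}$$

Take $\lambda_0=e^{-10J}$. Equation (15) gives the stated value of $D$, and hence Eq. (11).

*Curvature of the profile.* Move the origin of $x$ to $j\log\lambda$. Then $g$ is constant to within $\ell/100$ on each of $[-9J,-J]$ and $[J,9J]$, and the two constants differ by $\ell\log2$.

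As a function of $x$, the local dimension is $d=m+g'$. By Lemma 2, $\log d+2g/m$ is nondecreasing. Some point of $[8J,9J]$ has $g'\le\ell$, so
$$m\le d\le(m+\ell)e^{2\ell/m}\le m+14\ell\qquad\text{on }[-3J,7J].$$
Put $h=1/m$. By the same monotonicity, $d$ decreases by at most $C\ell h$ over any subinterval of length $2h$. Consequently
$$\Delta(x):=2g(x)-g(x-h)-g(x+h)\le C\ell h^2\qquad\text{on }[-2J,6J].$$

On the other hand, let $\bar g$ be the average of $g$ against the triangular kernel of half-width $h$. Then
$$\int\Delta(x)\,(4J-|x-2J|)_+\,dx=h^2\big(2\bar g(2J)-\bar g(-2J)-\bar g(6J)\big)\ge\frac{\ell h^2}2 .$$
Together, these two bounds show that $\Delta(x)\ge c\ell/m^2$ on a subset of $[-2J,6J]$ of length at least $c$.

*The error.* For such $x$, choose $L$ with $L\Lambda(\sqrt m\,e^{x+h})=K$. Since $d\le15m$, Lemma 5 applies to $L\Lambda$ at $x-h$, $x$ and $x+h$. As $\sqrt K\ell\le m^2$, it gives an error of at least $c\sqrt K\ell/m^2$.

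Since $d\ge m$, these values of $\log L$ fill a set of length at least $cm$. There is one such set for each $j$. The sets are disjoint, and the $j$th lies at bounded distance from $jD\log(1/\lambda)$. The average error is therefore at least
$$\frac{c\sqrt K\,\ell}{mD\log(1/\lambda)}=\frac{c}{\log2}\,\sqrt K\left(\frac1m-\frac1D\right).\qquad∎$$

Fix $\lambda=\lambda_0$. With $\ell=m$, the error at $K=m^2$ is bounded below by a numerical constant. With $\ell=1$ we have $m=\lfloor D\rfloor$, and the same is true at $K=m^4$. The ranges $K\ll m^2$ and $K\ll D^4$ are thus optimal.

### c. Cantor dust: a large dimension is not enough

Let $n$ be a multiple of 8 and let $\lambda=1/(100n)$. Let $\mu$ be the $n$-fold product of the law of $\sum_{j\ge0}\omega_j\lambda^j$, where the $\omega_j$ are fair binary digits. Its dimension $n\log2/\log(100n)$ tends to infinity with $n$.

A point within distance $\sqrt n\,\lambda^j$ of $z$ shares all digits of index below $j$ with $z$. Its squared distance, divided by $\lambda^{2j}$, is within $0.1$ of the number of coordinates whose digit of index $j$ differs. Thus $F_z$ is constant for $r^2/\lambda^{2j}\in[i+0.1,\,i+0.9]$. For integers $i\in[n/8,n/4]$, it grows by a factor between 2 and 9 from this interval to the next.

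Apply Lemma 5 with extreme radii given by $r^2/\lambda^{2j}=i+0.2$ and $i+1.2$. For each $i$, the error is at least $c$ on an interval of $\log L$ of length $\log2$, and these intervals are disjoint. The pattern repeats with period $n\log2$. Hence $\operatorname{Av}e_K(z,L)\ge c$ for all $K$, with $c$ independent of $n$.

## 5. Conclusion

On an attractor of non-integer dimension, the law of P21 is not a limit law with fixed parameters, but its average error can be bounded. For SRB measures with $m\ge2$ unstable directions, the error is at most $7\sqrt K(1/m-1/D)$. Under the Kaplan–Yorke formula with a spectral gap, the same bound holds with $m=\lfloor D\rfloor$, in Kolmogorov distance and on average over targets. Solenoids attain these orders.

The results concern averages over $\log L$ for large catalogs, so they do not certify a particular catalog size. For catalogs made of consecutive states, the Poisson law remains a separate hypothesis.

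## Appendix A. Proof of Lemma 1

*Reduction.* Restrict $\phi$ to balls with rational centres and radii, rescale, and condition on suitable events. This produces countably many laws $\mu_i$ of the form $\phi(U)$, with $\mu\ll\sum_i2^{-i}\mu_i$. For each of them there is a constant $A$ such that, almost surely,
$$|\phi(v)-\phi(v')|\ge|v-v'|/A,\qquad\|D\phi\|\le A,\qquad\mathrm{Lip}(D\phi)\le A .$$
Apply the Lebesgue–Besicovitch differentiation theorem. For $\mu$-almost every $z$, there are $i$ and $c>0$ such that $|\mu-c\mu_i|(B_{z,r})=o(\mu_i(B_{z,r}))$ and $z$ avoids a prescribed $\mu_i$-null set. It therefore suffices to treat $\mu=\mu_i$. Constants below may depend on $A$ and $m$.

*Boundaries are negligible.* For almost every $z$, the conditional probability of $\{|U|\ge1-\eta\}$ given $\{\phi(U)\in B_{z,r}\}$ converges, as $r\to0$, to its conditional probability given $\phi(U)=z$. That limit tends to zero as $\eta\to0$ through rational values. Hence
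$$b(r):=\mathbb P\big(|U|\ge1-4Ar,\ \phi(U)\in B_{z,r}\big)=o(F_z(r)).$$

*One disc.* Let $h(v)=|\phi(v)-z|^2$ attain its minimum $a\le r^2$ at $v_0$. Then $h\ge r^2$ whenever $|v-v_0|\ge2Ar$.

Suppose that $v_0$ is interior, and put $M=D\phi(v_0)^{\mathsf T}D\phi(v_0)$. For $|v-v_0|\le2Ar$,
$$\begin{aligned}\nabla h(v)&=2D\phi(v)^{\mathsf T}(\phi(v)-\phi(v_0))+2\big(D\phi(v)-D\phi(v_0)\big)^{\mathsf T}(\phi(v_0)-z)\\&=2M(v-v_0)+O(r|v-v_0|).\end{aligned}$$
Use polar coordinates for $M^{1/2}(v-v_0)$, with radial variable $t$. Along each ray,
$$\partial_th=2t\,(1+O(r)),\qquad h=a+t^2(1+O(r)).$$
In particular, $v_0$ is unique when $r$ is below some $r_0>0$.

If $|v_0|\le1-2Ar$, a change of variables along the rays shows that $h(U)$ has density
$$(1+O(r))\,\frac{\partial}{\partial s}\Big[(\det M)^{-1/2}(s-a)_+^{m/2}\Big]\qquad\text{on }[0,r^2].$$
If $v_0$ is interior but closer to the boundary, $\{h\le r^2\}$ still contains the intersection of the unit ball with a ball of radius $c\sqrt{r^2-a}$ about $v_0$. Its probability is then at least $c'(r^2-a)^{m/2}$.

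*Summing over discs.* Let $\nu$ be the law of $a$, weighted by $(\det M)^{-1/2}$ and restricted to the event that $a\le r_0^2$ and $v_0$ is interior. Define $\Lambda$ by Eq. (4).

Discs with $|v_0|\le1-2Ar$ contribute $O(r)F_z(r)$ to $|dF_z-d\Lambda|([0,r])$. The other discs contribute at most $b(r)$ to $F_z(r)$ and at most $Cb(r)$ to $\Lambda(r)$. The total is $o(F_z(r))$. Thus $\Lambda\sim F_z>0$, and the lemma follows. ∎

## Appendix B. Proof of Lemma 4

Let $H(t)$ be the entropy of $\mu$ for the grid of mesh $e^{-t}$. Since $\mu$ has pointwise dimension $D$, we have $H(t)/t\to D$ (Young 1982). For fixed $s$, the average of $H(t+s)-H(t)$ over $t\in[0,T]$ therefore tends to $sD$.

Put $b=|\lambda_{m+1}|$, and let $\eta>0$ be small. Constants below do not depend on $\eta$, $j$ or $t$. Call $x$ *regular* if the singular values of $Df^j(x)$ satisfy $\sigma_i\le e^{j(\lambda_i+\eta)}$ for $i\le m+1$. Fix a large $j\ge1/\eta$ for which regular points have measure at least $1-\eta$.

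*Images of cubes.* Let $X_0$ have law $\mu$, and let $I$ be its grid cube of side $e^{-t}$. Put $X=f^jX_0$, which also has law $\mu$, and
$$\delta=e^{-t-j(b-\eta)}.$$
Call $I$ regular if it contains a regular point of the support.

For large $t$, the error made by linearizing $f^j$ on $I$ is less than $\delta$. Given a regular $I$, the point $X$ thus lies within $C\delta$ of an $m$-dimensional rectangle with sides $2^{l_i}\delta$. Here the integers $l_1\ge\dots\ge l_m$ satisfy
$$l_i\log2=j(\lambda_i+b)+O(1).$$
The spectral gap gives $l_m\ge cj$. The dimension formula in Eq. (11) gives
$$\sum_{i\le m}l_i\log2=jbD+O(1).$$

*Entropy deficits.* Let $\bar X$ be the projection of $X$ onto this rectangle. For $0\le l\le l_m$, let $\mathcal D_l$ be the partition of the rectangle into cubes of side $2^l\delta$. Define
$$\Delta_l(t)=\sum_{I\text{ regular}}\mu(I)\Big[\log\#\mathcal D_l-H\big(\mathcal D_l(\bar X)\,\big|\,I\big)\Big].$$
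These deficits are nonnegative and nonincreasing in $l$.

The image of an irregular cube meets at most $e^{Cj}$ grid cubes of side $\delta$. Conditioning on $I$ therefore gives
$$H\big(t+j(b-\eta)\big)\le H(t)+jbD-\Delta_0(t)+C\eta j+C .$$
Averaging over $t\in[0,T]$ shows that the mean of $\Delta_0$ is at most $C\eta j$ for large $T$.

Fix an integer $p$ before choosing $\eta$ and $j$. We have
$$\sum_{l=0}^{l_m-2p}(\Delta_l-\Delta_{l+2p})\le2p\,\Delta_0 .$$
Since $l_m\ge cj$, there is an $l$ for which the mean of $\Delta_l-\Delta_{l+2p}$ is at most $Cp\eta$.

*The coupling.* Given a regular $I$, spread the law of $\bar X$ uniformly inside each cube of $\mathcal D_{l+2p}$. Let this be the conditional law of $X'$. For an irregular $I$, use any cube of that size.

The quantity $\Delta_l-\Delta_{l+2p}$ is the relative entropy of $\mathcal D_l(\bar X)$ with respect to $\mathcal D_l(X')$, summed over regular $I$ with weights $\mu(I)$. By Pinsker's inequality, $X$ and $X'$ can be coupled so that
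$$\mathbb P\big(|X-X'|>C2^l\delta\big)\le\eta+\sqrt{\Delta_l-\Delta_{l+2p}} .$$
The mean of the right side over $t$ is at most $\eta+\sqrt{Cp\eta}$.

Set $r=2^{l+p}\delta$. The cubes then have side $2^pr$, the tolerance is $C2^{-p}r$, and $-\log r$ is a bounded translate of $t$. Choose $p$ large in terms of $\alpha$. By Markov's inequality, the upper density of scales that are not $\alpha$-flat is at most $(\eta+\sqrt{Cp\eta})/\alpha$. Letting $\eta\to0$ completes the proof. ∎
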